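# Attractors of arbitrary shape in low-rank equivariant recurrent neural networks with a fixed symmetry group

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous attractors in recurrent networks are commonly explained by symmetry. When the connectivity is equivariant under a group $G$, each fixed point generates an orbit of fixed points of dimension at most $\dim G$. Here we ask how much the group constrains the whole attractor that contains such an orbit. We study continuum networks on the product of a ring and a sphere, with the four-dimensional group $G=SO(2)\times SO(3)$, symmetric low-rank connectivity, and a smooth centred sigmoid such as $1+\tanh$. We prove that, for every closed manifold $M$, one of these networks has an exact, locally attracting manifold of fixed points diffeomorphic to $G\times M$. Up to scale, the metric induced on $M$ can be made arbitrarily close to any prescribed Riemannian metric. The non-zero Fourier coefficients of the kernel take only two values, and $M$ is encoded in the choice of frequencies. We also construct non-compact stable manifolds of dimension $R/3+1$ for arbitrarily large rank $R$, which is optimal up to a factor of three. With a $d$-dimensional sphere, the fraction $1/3$ becomes $(d-1)/(d+1)$.

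## Introduction

Population activity in the head-direction and grid-cell systems remains close to a ring or a torus, even during sleep (Chaudhuri et al. 2019; Gardner et al. 2022). Standard models produce these manifolds through translation-invariant connectivity (Amari 1977; Ben-Yishai et al. 1995). Di Bernardo et al. (2025) extended this principle to compact groups by introducing equivariant recurrent neural networks (RNNs). They showed that a fixed point with stabilizer $H$ generates a manifold $G/H$, and analysed low-rank models on the ring, the torus and the sphere. The manifolds they describe are single orbits, so they are homogeneous and have dimension at most $\dim G$. Symmetry, however, only gives a lower bound on the number of neutral directions (Mo 2026). It leaves open whether stable orbits can join into larger attractors, and which shapes those could have.

Two neighbouring fields suggest how to approach this question. In classical magnets, one obtains ground states by combining Fourier modes of equal energy while keeping every spin of unit length, and this can produce more degeneracy than symmetry requires (Luttinger and Tisza 1946; Xiong and Wen 2012; Schmidt 2017). In geometry, elementary constraints can imitate addition and multiplication, so that configuration spaces of points or linkages reproduce arbitrary manifolds (Mnëv 1988; Kapovich and Millson 2002). The obstacle to using these ideas in an RNN is that a sigmoid generates infinitely many harmonics, while a low-rank kernel has finitely many parameters with which to cancel the resulting drift.

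Here we overcome this obstacle in the continuum model on the product of a ring and a sphere. We first show that polynomial loops on the sphere give exact fixed points for every centred sigmoid, and determine all their neutral directions. This yields stable manifolds whose dimension is proportional to the rank (Theorem 1). We then show that inhibition on spherical harmonics of degree three imposes exact cubic equations on the loop, and that a choice of frequencies turns these into any system of integer polynomial equations. As a result, every closed manifold is the space of orbits of a locally attracting manifold of fixed points, with the domain, the group and the non-linearity held fixed (Theorem 2).

## 1 Recurrent neural networks

We use the continuum model of Di Bernardo et al. (2025). Neurons are labelled by a compact domain $\Omega$ on which a compact Lie group $G$ acts transitively. The activation $x^t:\Omega\to\mathbb R$ follows

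$$x^{t+1}=x^t+\Delta t\,\big(-x^t+W\Phi[x^t]\big). \tag{1}$$

The connectivity $W$ is an integral operator of finite rank $R$ that commutes with the action $S_gx=x\circ g^{-1}$. Integrals and $L^2$ norms refer to invariant probability measures.

We call $\Phi$ a *centred sigmoid* if $\Phi=\Phi_0+\varphi$, where $\Phi_0$ is constant and $\varphi$ is smooth, odd and bounded, with $\varphi'>0$, $\varphi'(0)=1$, and $\varphi''<0$ on $(0,\infty)$. The main example is $\Phi=1+\tanh$.

We call a manifold of fixed points *stable* if, at each of its points, the Jacobian of Eq. (1) has the eigenvalue $1$ with algebraic multiplicity equal to the dimension of the manifold, and the rest of its spectrum lies strictly inside the unit circle. This is the usual condition of normal attraction (Hirsch et al. 1977): small perturbations away from the manifold decay exponentially.

Finally, we call a manifold $Z$ of solutions of a system of smooth equations *clean* if, at each point of $Z$, the solutions of the linearized system are exactly the tangent vectors to $Z$.

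## 2 Ring–sphere RNNs

In this section, we introduce the networks and reduce a family of their fixed points, together with their stability, to equations that do not involve $\Phi$.

### 2.1 Domain, symmetry group and connectivity

Neurons are labelled by $(\theta,u)\in\Omega=S^1\times S^2$. The group $G=SO(2)\times SO(3)$ acts by

$$S_{(\psi,Q)}x(\theta,u)=x(\theta-\psi,Q^{-1}u).$$

Let $A,B\subset\mathbb Z$ be finite sets that are symmetric under $k\mapsto-k$. The *ring–sphere RNN* has the connectivity kernel

$$c=3J_1\sum_{k\in A}\cos k(\theta-\theta')\;u\cdot u'\;-\;7J_3\sum_{k\in B}\cos k(\theta-\theta')\;P_3(u\cdot u'), \tag{2}$$

where $P_3(s)=(5s^3-3s)/2$ is the third Legendre polynomial.

Let $\Pi_\ell$ be the orthogonal projection onto functions that are spherical harmonics of degree $\ell$ in $u$. Let $\Pi_{A,\ell}$ keep, in addition, only the $\theta$-frequencies in $A$. Then

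$$W=J_1\Pi_{A,1}-J_3\Pi_{B,3},\qquad R=3|A|+7|B|.$$

Throughout, $\Phi$ is any centred sigmoid, and the parameters satisfy

$$J_1>1,\qquad J_3>0,\qquad 0<\Delta t<\frac{2}{1+J_3}. \tag{3}$$

When $B$ is empty, we also allow $\Omega=S^1\times S^d$ with $d\ge2$ and $G=SO(2)\times SO(d+1)$. The connectivity is then $W=J_1\Pi_{A,1}$, of rank $(d+1)|A|$.

### 2.2 Structure of fixed points

Consider first a single sphere. The degree-one component of $u\mapsto\varphi(y\cdot u)$ is $\Lambda(y)\cdot u$, where

$$\Lambda(y)=\lambda(|y|)\frac{y}{|y|},\qquad \lambda(r)=(d+1)\int\varphi(ru_1)\,u_1\,du.$$

The function $\lambda$ is bounded and increasing, with $\lambda(0)=0$, $\lambda'(0)=1$ and $\lambda''<0$ on $(0,\infty)$. Hence there is a unique $\varrho>0$ with $J_1\lambda(\varrho)=\varrho$, and $0<J_1\lambda'(\varrho)<1$. For a unit vector $n$, it follows that

$$J_1\,d\Lambda(\varrho n)\ \text{ equals the identity on } n^\perp \text{ and multiplies } n \text{ by } J_1\lambda'(\varrho). \tag{4}$$

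For $d=2$, the degree-three component is

$$\Pi_3\,\varphi(\varrho\, n\cdot u)=\lambda_3P_3(n\cdot u),\qquad \lambda_3=7\int_0^1\frac{\varphi(\varrho s)}{s}\;sP_3(s)\,ds. \tag{5}$$

This coefficient is negative. Indeed, $sP_3(s)$ has zero integral on $[0,1]$ and changes sign once, from negative to positive, while $\varphi(\varrho s)/s$ is strictly decreasing.

We now let $n$ depend on $\theta$. Let $X$ be the set of real vector-valued trigonometric polynomials $n(\theta)$, with frequencies in $A$, that satisfy

$$|n(\theta)|^2=1\ \text{ for all }\theta,\qquad \Pi_{B,3}\big[P_3(n(\theta)\cdot u)\big]=0. \tag{6}$$

Every loop $n\in X$ gives a fixed point

$$x_n(\theta,u)=\varrho\,n(\theta)\cdot u.$$

Indeed, the first term of $W\Phi[x_n]$ is $J_1\lambda(\varrho)\,n\cdot u=x_n$, and the second vanishes by Eqs. (5) and (6). The other harmonics generated by the sigmoid are annihilated by $W$.

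### 2.3 Stability of fixed points

**Proposition 1.** *If a manifold of loops is clean for Eq. (6), then its image under $n\mapsto x_n$ is a stable manifold of fixed points.*

*Proof.* Let $D$ be multiplication by $\varphi'(x_n)$, a continuous function with values in $(0,1]$. The Jacobian of Eq. (1) is $(1-\Delta t)I+\Delta t\,WD$. The operator $WD$ has finite rank and is self-adjoint for the inner product $\langle D\cdot,\cdot\rangle$. It is therefore diagonalizable, with finitely many eigenvalues, all real. If $WD\xi=\mu\xi$, then

$$\mu\langle D\xi,\xi\rangle=J_1\|\Pi_{A,1}D\xi\|^2-J_3\|\Pi_{B,3}D\xi\|^2. \tag{7}$$

Since $D^2\le D$, this gives $\mu\ge-J_3$.

The operator $J_1\Pi_1D\Pi_1$ sends $v(\theta)\cdot u$ to $\big(J_1d\Lambda(\varrho n(\theta))v(\theta)\big)\cdot u$. By Eq. (4) it has norm one, so $J_1\|\Pi_1D^{1/2}\|^2=1$. Therefore

$$J_1\|\Pi_{A,1}D\xi\|^2\le J_1\|\Pi_1D\xi\|^2\le\langle D\xi,\xi\rangle, \tag{8}$$

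and $\mu\le1$. By Eq. (3), every $\mu\ne1$ gives an eigenvalue of the Jacobian in $(-1,1)$.

If $\mu=1$, Eqs. (7) and (8) force $\Pi_{B,3}D\xi=0$ and $\Pi_{A,1}D\xi=\Pi_1D\xi$. Then

$$\xi=J_1\Pi_{A,1}D\xi=J_1\Pi_1D\xi.$$

The first equality shows that $\xi=v(\theta)\cdot u$, where $v$ has frequencies in $A$. The second, with Eq. (4), shows that $n\cdot v=0$. For such $v$, differentiating Eq. (5) along the sphere gives

$$\varrho\,\Pi_3D\xi=\lambda_3P_3'(n\cdot u)\,v\cdot u.$$

Because $\lambda_3\neq0$, we obtain

$$n\cdot v=0,\qquad \Pi_{B,3}\big[P_3'(n\cdot u)\,v\cdot u\big]=0.$$

Conversely, these conditions imply $WD\xi=\xi$ when $v$ has frequencies in $A$. They are the linearization of Eq. (6), so on a clean manifold the eigenspace of $1$ is the tangent space. ∎

### 2.4 The dimension of the fixed-point manifold

All fixed points lie in the range of $W$, so no manifold of fixed points has dimension greater than $R$. A fixed group already attains a constant fraction of this bound.

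**Theorem 1.** *Let $d\ge2$, $N\ge1$, $A=\{-N,\dots,N\}$ and $B=\emptyset$. For every centred sigmoid and all parameters satisfying Eq. (3), the network on $S^1\times S^d$ has rank $R=(d+1)(2N+1)$ and a non-compact stable manifold of fixed points of dimension*

$$\frac{d-1}{d+1}\,R+1.$$

*Proof.* Consider the loops $n\in X$ whose Fourier coefficient $\hat n_N$ is non-zero. They include

$$(\cos\alpha\cos N\theta,\ \cos\alpha\sin N\theta,\ \sin\alpha,\ 0,\dots,0),\qquad |\alpha|<\pi/2,$$

so this set is non-empty and non-compact. We claim that, at each of its points, $v\mapsto n\cdot v$ maps onto the trigonometric polynomials of degree at most $2N$. It suffices to check this with complex coefficients.

Set $z=e^{i\theta}$ and $p_i(z)=z^Nn_i$. These polynomials have no common root, because $\sum_ip_i^2=z^{2N}$ and $\hat n_{-N}\ne0$. Choose a linear combination $p$ of them of degree $2N$, and another linear combination $\tilde p$ that vanishes at no root of $p$. Since $\tilde p$ is invertible modulo $p$, any polynomial of degree at most $4N$ equals $ap+b\tilde p$, with $\deg b<2N$ and hence $\deg a\le2N$. This proves the claim.

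By the implicit function theorem, these loops form a clean manifold of dimension

$$(d+1)(2N+1)-(4N+1)=(d-1)(2N+1)+1.$$

Proposition 1 gives stability. ∎

## 3 Attractors of arbitrary shape

We now take $d=2$ and use the sets $A$ and $B$ to control the attractor as a whole. When $G$ acts freely on a manifold $\mathcal M$ of states, we give $\mathcal M/G$ the quotient metric: the length of a displacement is the $L^2$ norm of its component orthogonal to the orbit.

**Theorem 2.** *Let $M$ be a compact smooth manifold without boundary, not necessarily connected, and let $G=SO(2)\times SO(3)$.*

*(i) There are finite symmetric sets $A,B\subset\mathbb Z$ with the following property. For every centred sigmoid and all parameters satisfying Eq. (3), the network with kernel (2) has a stable manifold of fixed points $\mathcal M$ that is equivariantly diffeomorphic to $G\times M$. Here $G$ acts by left multiplication on the first factor.*

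*(ii) Given a Riemannian metric $\gamma$ on $M$ and $\varepsilon>0$, the sets $A,B$ can be chosen so that the quotient metric on $\mathcal M/G\cong M$ is within a factor $1+\varepsilon$ of a constant multiple of $\gamma$.*

We first parametrize loops by an unconstrained scalar function. We then encode polynomial equations in the Fourier coefficients of that function. Lastly, we assemble the manifold and compute its metric.

### 3.1 From loops to height functions

Fix a finite set $K$ of positive integers with largest element $N$. Let $\mathcal H$ be the set of real trigonometric polynomials $h$ with frequencies in $\pm K$ such that $\hat h_N\ne0$ and $\max|h|<1$. It is open in a real vector space of dimension $2|K|$.

We use the Fejér–Riesz theorem (Fejér 1916). It states that a strictly positive trigonometric polynomial of degree $m$ equals $|\zeta(e^{i\theta})|^2$ for a unique polynomial $\zeta$ of degree $m$ with $\zeta(0)>0$ and no zero in the closed unit disc. Applied to $1-h^2$, it gives a polynomial $\zeta$ of degree $2N$ with

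$$|\zeta|^2+h^2=1,\qquad \log\zeta=\tfrac12\mathcal P\big[\log(1-h^2)\big],\qquad \mathcal Pf:=\hat f_0+2\sum_{k>0}\hat f_kz^k. \tag{9}$$

In particular, $\zeta$ depends smoothly on $h$.

Put $L=10N$ and $w=z^L$. Identifying $\mathbb R^3$ with $\mathbb C\times\mathbb R$, we define

$$n_h=(w\zeta,\,h),\qquad A=\pm K\,\cup\,\pm\{L,\dots,L+2N\}.$$

The loop $n_h$ has unit length and frequencies in $A$. It turns rapidly around the vertical axis $e_3$ at height $h(\theta)$.

**Lemma 1.** *The map $(Q,h)\mapsto n=Qn_h$ is an embedding of $SO(3)\times\mathcal H$. The image of its differential consists of all $v$ with frequencies in $A$ such that $n\cdot v=0$. For $|m|\le3N$,*

$$\int P_3\big(Qn_h(\theta)\cdot u\big)\,e^{-im\theta}\,d\theta=\widehat{P_3(h)}_m\;P_3(Qe_3\cdot u). \tag{10}$$

*Proof.* The coefficient of $Qn_h$ at frequency $L$ is $\tfrac12\zeta(0)\,Q(e_1-ie_2)$. From it we recover $Q$ smoothly, and then $h=Qe_3\cdot n$. The map therefore has a smooth left inverse and is an embedding. For the other claims we may take $Q=I$.

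Write $v=(\alpha,\beta)$, with

$$\alpha=\alpha_0+w\alpha_++\bar w\alpha_-,\qquad \beta=\beta_0+w\beta_++\bar w\bar\beta_+.$$

Here $\alpha_0$ and the real function $\beta_0$ have frequencies in $\pm K$, while $\alpha_+,\bar\alpha_-,\beta_+$ have frequencies in $[0,2N]$. In the equation

$$2\,n_h\cdot v=w\zeta\bar\alpha+\bar w\bar\zeta\alpha+2h\beta=0,$$

the coefficient of each power of $w$ has frequencies in $[-4N,4N]$. Since $L>8N$, these coefficients vanish separately:

$$\zeta\bar\alpha_-=0,\qquad \zeta\bar\alpha_0+2h\beta_+=0,\qquad \operatorname{Re}(\bar\zeta\alpha_+)+h\beta_0=0.$$

The first equation gives $\alpha_-=0$. Set $\chi=h\bar\alpha_0-2\bar\zeta\beta_+$. The second equation and Eq. (9) give

$$h\chi=\bar\alpha_0,\qquad \zeta\chi=-2\beta_+.$$

The function $h$ contains both frequencies $\pm N$, and $\bar\alpha_0$ has degree at most $N$. Comparing extreme frequencies shows that the trigonometric polynomial $\chi$ is constant.

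If $\chi=0$ and $\beta_0=0$, only $\alpha_+$ remains, and $\operatorname{Re}(\alpha_+/\zeta)=0$ on the circle. Since $\alpha_+/\zeta$ is holomorphic on the closed disc, it is an imaginary constant. The space of solutions $v$ thus has dimension at most $2+2|K|+1$. It contains the image of the differential, which has exactly this dimension, so the two coincide.

To prove Eq. (10), expand $P_3(n_h\cdot u)$ in powers of $w$. The coefficients have degree at most $6N$, so non-zero powers of $w$ contribute only to frequencies $|m|\ge4N$. The coefficient of $w^0$ is the average over rotations about $e_3$. By the addition theorem for Legendre polynomials, this average is $P_3(h)P_3(u_3)$. ∎

For $B\subset[-3N,3N]$, Eq. (6) for the loops $Qn_h$ therefore reduces to

$$5\,\widehat{(h^3)}_m=3\,\hat h_m\qquad(m\in B). \tag{11}$$

Differentiating Eq. (10) at a solution shows that the same reduction holds for the linearized equations. Consequently, if $Y\subset\mathcal H$ is clean for Eq. (11), then $\{Qn_h:Q\in SO(3),\,h\in Y\}$ is clean for Eq. (6).

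### 3.2 Encoding equations in frequencies

We build $K$ from a graph $\Gamma$ on the vertices $0,\dots,q$, whose components are isolated vertices, single edges, triangles and squares (four-cycles). We require that $q$ and all odd vertices be isolated, and we denote the smallest non-isolated vertex by $\nu$.

The set $K$ contains $5^j$ for each vertex $j$ and $5^a+5^b$ for each edge $ab$. Thus $N=5^q$, and

$$h=\sum_js_j\,z^{5^j}+\sum_{ab}s_{ab}\,z^{5^a+5^b}+\text{complex conjugate}.$$

To compute $\widehat{(h^3)}_m$, we list the triples in $\pm K$ whose sum is $m$. Write $[j]$ for the vector of base-five digits of $5^j$. The elements of $\pm K$ then have digit vectors $\pm[j]$ or $\pm([a]+[b])$.

If $\sum_jd_j5^j=0$ with integers $|d_j|\le4$, then all $d_j$ vanish, since the lowest non-zero one would be divisible by five. Hence, when $m$ has digits in $\{-1,0,1\}$, a triple sums to $m$ only if its digit vectors sum to that of $m$.

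We place three kinds of frequencies in $B$, together with their negatives.

**Phase locking.** We include $m=3\cdot5^j$ for $0\le j<q$. These frequencies are not in $\pm K$.

Consider the digit vector of a triple with sum $m$. If it differs from $3[j]$, the lowest differing digit must be at position $j$ and equal to $-2$. The observation above then forces the vector to be $[j+1]-2[j]$.

The vector $3[j]$ arises only from three copies of $[j]$. The vector $[j+1]-2[j]$ requires terms $-([j]+\alpha)$, $-([j]+\beta)$ and $[j+1]+\alpha+\beta$, where $\alpha$ and $\beta$ are zero or basis vectors. One of the vertices $j$ and $j+1$ is isolated, so $\alpha=\beta=0$. Eq. (11) becomes

$$s_j^3+3s_{j+1}\bar s_j^{\,2}=0.$$

We work on the open set where all $s_j$ are non-zero. There these equations determine $s_1,\dots,s_q$ successively and have independent differentials. Their solution manifold has coordinates $r>0$, $\psi\in S^1$ and $\tau_{ab}\in\mathbb C$, defined by

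$$s_j=r\left(-\tfrac13\right)^je^{i5^j\psi},\qquad s_{ab}=\tau_{ab}\,\frac{s_as_b}{|s_\nu|}. \tag{12}$$

Changing $r$ rescales $h$, and changing $\psi$ translates it.

**Amplitude locking.** We include $m=N$. Since $q$ is isolated, the only triples are $(N,k,-k)$. Eq. (11) becomes

$$10\sum_{k\in K}|\hat h_k|^2-5|s_q|^2=1,$$

or equivalently

$$r^{-2}=10\sum_{j=0}^q9^{-j}-5\cdot9^{-q}+10\sum_{ab}9^{\nu-a-b}|\tau_{ab}|^2. \tag{13}$$

This determines $r$ as a smooth function of $\tau$, and its linearization determines the variation of $r$. The right-hand side is at least $100/9$, so $r\le3/10$. Since $a,b\ge\nu$ on every edge,

$$|s_{ab}|\le r\,3^{-\max(a,b)}|\tau_{ab}|,\qquad \max|h|\le\frac3{10}\Big(3+2\cdot3^{-\nu}\sum_{ab}|\tau_{ab}|\Big). \tag{14}$$

**Arithmetic.** We may include any frequency from the following table. On the manifold (12), Eq. (11) then becomes the listed equation, multiplied by a nowhere-vanishing factor.

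| | Subgraph | Digit vector of $m$ | Equation |
|---|---|---|---|
| (a) | edges $ab$, $a'b'$ in different components | $[a]+[b]+[a']+[b']$ | $\tau_{ab}+\tau_{a'b'}=0$ |
| (b) | edges $ab$, $a'b'$ in different components | $[a]+[b]-[a']-[b']$ | $\tau_{ab}+\bar\tau_{a'b'}=0$ |
| (c) | triangle $a,b,a'$ | $[a]+[b]+[a']+[1]$ | $\tau_{ab}+\tau_{ba'}+\tau_{a'a}=0$ |
| (d) | square $a,b,a',b'$ | $[a]+[b]+[a']+[b']+[1]$ | $\tau_{ab}\tau_{a'b'}+\tau_{ba'}\tau_{b'a}=0$ |
| (e) | single-edge components $a\nu$, $a'b'$ | $[a]+[a']+[b']$ | $1+\tau_{a\nu}\tau_{a'b'}=0$ |

Indeed, none of these frequencies lies in $\pm K$, so Eq. (11) reads $\widehat{(h^3)}_m=0$. Each term of a triple has digit sum $\pm1$ or $\pm2$, which leaves few possibilities.

- In (a) and (c), the digit sum is $4=2+1+1$. The triple consists of one edge among the four vertices and the two remaining vertices.
- In (d), it is $5=2+2+1$. The triple consists of two opposite edges and the vertex $1$.
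- In (b), it is $0=\pm(2-1-1)$. The triple is $([a]+[b],-[a'],-[b'])$ or $(-[a']-[b'],[a],[b])$.
- In (e), it is $3=1+1+1$ or $3=2+2-1$. The first case gives the three vertices. In the second, the two edges must cover $a,a',b'$, so they are $a\nu$ and $a'b'$, and the last term is $-[\nu]$.

Each of these triples has three distinct terms and hence multiplicity six. Substituting Eq. (12) gives the table. The equations in the table do not depend on the numerical labels of the vertices.

**Lemma 2.** *Let $Z_0$ be a compact clean manifold of real solutions of finitely many polynomial equations with integer coefficients. There are a graph and a list of equations of types (a)–(e) that have a compact clean solution manifold $Z$. The values on certain single-edge components map $Z$ diffeomorphically onto $Z_0$.*

*Proof.* We add components as they are needed.

1. For each real unknown, take two single edges and impose (a) and (b). These real-linear equations say that the values are $y$ and $-y$, with $y\in\mathbb R$.
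2. Take two more single edges and impose (a) and (e). The first value satisfies $\tau^2=1$, and we select the simple root $\tau=1$.
3. Equation (a) negates a value. Using it twice, through a new single edge, copies a value onto any other edge.
4. To add two values, copy them onto a new triangle and impose (c). The third edge holds minus their sum.
5. To multiply two values, copy them onto opposite edges of a new square, copy the constant $1$ onto a third edge, and impose (d). The fourth edge holds minus their product.

These operations evaluate every integer polynomial. In steps 3–5, each new variable is determined by one equation in which it appears linearly with coefficient $1$, given the earlier values. All these variables can therefore be eliminated, both from the equations and from their linearizations.

Finally, copy the value of each given polynomial onto a new single edge, and impose (a) between the value and its copy. This sets twice the polynomial to zero. After elimination, the system and its linearization are the original ones. ∎

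### 3.3 The fixed-point manifold

We now prove Theorem 2(i). Embed $M$ in some $\mathbb R^p$. Appendix A provides a compact clean solution manifold $Z_0$ of integer polynomial equations. Its first $p$ coordinates $y=(y_1,\dots,y_p)$ map it diffeomorphically onto an arbitrarily $C^1$-small perturbation of $M$. Lemma 2 then gives a graph and a clean manifold $Z\cong M$.

For a large even integer $\nu$, we label the vertices as follows.

- The distinguished vertex in equation (e) receives the label $\nu$.
- The edge holding $y_i$ receives the labels $\nu+2i$ and $\nu+4p+2-2i$.
- The other vertices receive consecutive even labels starting at $2\nu$.

For large $\nu$, these labels are distinct and smaller than $3\nu$. We set $q=4\nu$ and make all unused labels isolated vertices. This defines $K$, $A$ and $B\subset[-3N,3N]$.

For $\tau\in Z$, let $h_\tau$ be given by Eqs. (12) and (13) with $\psi=0$. Since $Z$ is compact and independent of $\nu$, Eq. (14) gives $\max|h_\tau|\le0.95$ for large $\nu$. Also $s_q\ne0$, so $h_\tau\in\mathcal H$. By Section 3.2,

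$$Y=\{h_\tau(\cdot+\psi):\psi\in S^1,\ \tau\in Z\}\cong S^1\times Z$$

is clean for Eq. (11). Lemma 1 and Proposition 1 show that

$$\mathcal M=\{x_{Qn_h}:Q\in SO(3),\ h\in Y\}$$

is a compact stable manifold of fixed points.

It remains to identify the group action. By uniqueness of the Fejér–Riesz factor, translating $h$ translates $\zeta$. Thus, with $x_\tau=x_{n_{h_\tau}}$, the state $S_{(\psi,Q)}x_\tau$ has coordinates

$$\big(Q\,\mathrm{Rot}(-L\psi),\ h_\tau(\cdot-\psi)\big)\in SO(3)\times Y,$$

where $\mathrm{Rot}$ denotes rotation about $e_3$. The map $(g,\tau)\mapsto S_gx_\tau$ is therefore an equivariant diffeomorphism from $G\times Z$ onto $\mathcal M$. ∎

### 3.4 The geometry of the fixed-point manifold

To prove Theorem 2(ii), we start from a smooth isometric embedding of $(M,\gamma)$ in $\mathbb R^p$, which exists for every closed Riemannian manifold (Nash 1956). The metric $|dy|^2$ on $Z$ is then as close to $\gamma$ as we wish. We keep $Z$ fixed and let $\nu\to\infty$. All error terms below are uniform on $Z$. Since $G$ acts by isometries and $\|\delta x\|=\varrho\|\delta n\|/\sqrt3$, it suffices to study variations of the loops $n_{h_\tau}$.

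By Eqs. (12)–(14), $r\to r_\infty=2/(3\sqrt5)$, and $h=h_\tau$ converges uniformly to the continuous function

$$h_\infty=2r_\infty\sum_{j\ge0}\left(-\tfrac13\right)^j\cos5^j\theta.$$

Any fixed continuous function of $h$ is therefore within $o(1)$, in the maximum norm, of a trigonometric polynomial of degree less than $5^\nu$. We use this approximation repeatedly.

By Eq. (9), a variation $\delta h$ induces

$$\delta n=(w\,\delta\zeta,\ \delta h),\qquad \delta\zeta=-\zeta\,\mathcal P[f\,\delta h],\qquad f=\frac{h}{1-h^2}.$$

The map $\delta h\mapsto\delta n$ is bounded in $L^2$, uniformly in $\nu$.

Suppose that $\delta h=\eta+\bar\eta$, where all frequencies of $\eta$ are positive multiples of $5^\nu$. Approximating $f$ gives $\delta\zeta=-2\zeta f\eta+o(\|\eta\|)$. Since $|\eta|^2$ contains only multiples of $5^\nu$,

$$\|\delta n\|^2=\int\Big(2+\frac{4h^2}{1-h^2}\Big)|\eta|^2+o(\|\eta\|^2)=\big(C+o(1)\big)\|\eta\|^2, \tag{15}$$

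where $C=\int\big(2+4h_\infty^2/(1-h_\infty^2)\big)$. By polarization, the map $\eta\mapsto\delta n$ also preserves angles asymptotically.

Such variations are asymptotically orthogonal to all infinitesimal rotations of $n_h$. For rotations about $e_1$ and $e_2$, the inner product is zero, because each component has disjoint frequencies in the two factors. For the rotation $(iw\zeta,0)$ about $e_3$, it is bounded by

$$\Big|\int\bar\zeta\,\delta\zeta\Big|=2\Big|\int h\eta\Big|+o(\|\eta\|)=o(\|\eta\|).$$

The three rotations are mutually orthogonal, with squared norms $(1+\|h\|^2)/2$, $(1+\|h\|^2)/2$ and $1-\|h\|^2$, all bounded away from zero.

We apply these estimates to two variations.

The first is a displacement along $Z$. Put $\kappa=3^{-\nu-4p-2}$. The edge holding $y_i$ has coefficient $r\kappa y_i$, at a frequency $k_i<5^{3\nu}$ that is divisible by $5^\nu$. Every other edge has $a+b\ge3\nu$, and $|\delta\tau|=O(|\delta y|)$ on $Z$. Eq. (13) gives $\delta r=O(9^{-\nu}|\delta y|)$. Hence

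$$\delta h=r_\infty\kappa\Big(\sum_{i=1}^p\delta y_i\,(z^{k_i}+z^{-k_i})+o(|\delta y|)\Big). \tag{16}$$

The second is the translation $\delta h=h'$, which together with the rotations spans the tangent space to the orbit. Vertex $j$ contributes to $h'$ a coefficient of modulus $r(5/3)^j$. By Eq. (14), each edge contributes $O((5/3)^{3\nu})$. Since $q=4\nu$, the function $h'$ is supported, up to a relative error $o(1)$ in $L^2$, on the frequencies $\pm5^j$ with $j\ge3\nu$. These are multiples of $5^\nu$ distinct from the $\pm k_i$.

By Eq. (15), the two variations are asymptotically orthogonal to each other, and both are asymptotically orthogonal to the rotations. The component of the displacement (16) orthogonal to the orbit therefore has length

$$r_\infty\kappa\sqrt C\,\big(1+o(1)\big)\,|\delta y|.$$

Taking $\nu$ large proves Theorem 2(ii). ∎

## 4 Examples of ring–sphere RNNs

### 4.1 Rank nine and rank fifteen models

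For $A=\{-1,0,1\}$ and $B=\emptyset$, the kernel is $3J_1\big(1+2\cos(\theta-\theta')\big)\,u\cdot u'$. Its fixed points include

$$x_\alpha(\theta,u)=\varrho\,\big[\cos\alpha\,(u_1\cos\theta+u_2\sin\theta)+u_3\sin\alpha\big],\qquad 0<\alpha<\pi/2.$$

Each generates a three-dimensional orbit, since translating $\theta$ has the same effect as rotating about $e_3$. Different values of $\alpha$ give different orbits, because they change the power at frequency zero. These orbits lie in the four-dimensional stable manifold of Theorem 1, so the network stores a continuous variable that no group element changes.

Adding the frequencies $\pm2$ gives a model of rank fifteen with a six-dimensional stable manifold. This already exceeds $\dim G=4$.

### 4.2 A surface of genus two

The equation

$$100\big[(y_1^2-y_1^4-y_2^2)^2+y_3^2\big]=1$$

defines a surface $\Sigma$ of genus two, on which the gradient does not vanish. Lemma 2 applies to it directly and leads to a six-dimensional attractor $G\times\Sigma$.

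This attractor is not an orbit of any compact Lie group, even one larger than $G$. Indeed, the fundamental group of a connected orbit of such a group has an abelian subgroup of finite index, whereas that of $G\times\Sigma$ does not.

The same surface shows that the factor $G$ in Theorem 2 cannot simply be deleted. Consider any low-rank equivariant RNN with a connected group. By the implicit function theorem, a stable manifold is open in the set of fixed points. A closed connected stable manifold is thus a connected component of that set, and the group preserves it. If the action on it were trivial, it would lie in the line of constant functions and would be a point. Since $\Sigma$ has no non-trivial circle action, $\Sigma$ itself is never such an attractor.

## Discussion

We have shown that a fixed four-dimensional symmetry group places no restriction on which closed manifold occurs as the space of orbits of an attractor. The description of individual orbits by Di Bernardo et al. (2025) remains valid. It cannot, however, be strengthened into a description of attractors, even for symmetric low-rank kernels and the non-linearity $1+\tanh$. No function of the group bounds the dimension of stable manifolds. The elementary bound given by the rank has the right order on $S^1\times S^2$, and its constant cannot be improved uniformly over domains.

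Earlier methods for building manifolds of different shapes arrange the neurons on the desired manifold (Claudi et al. 2025) or fit the weights to sampled states (Pollock and Jazayeri 2020; Darshan and Rivkind 2022). Here the arrangement of neurons and the group are the same for every $M$, and the drift on the manifold is exactly zero. Our results also complement the count of symmetry-protected directions by Mo (2026): the additional neutral directions that this count permits can be arbitrarily numerous, and can integrate to an exact attractor.

Several ingredients come from earlier work. Section 2 is a neural-field version of the method of Luttinger and Tisza (1946). Nussinov (2001), Xiong and Wen (2012) and Schmidt (2017) used unit-length constraints on degenerate modes to describe ground states of spin systems. The reduction of polynomial systems to additions and multiplications follows the universality theorems of Mnëv (1988) and Kapovich and Millson (2002). Completing a bounded polynomial to a unit vector is standard in quantum signal processing (Low et al. 2016), and Appendix A adapts an argument of Nash (1952). The new steps are the exact reduction of the network to Eq. (11), with control of all neutral directions, and the encoding of arbitrary equations and metrics in a set of frequencies.

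The construction has limitations. It concerns continuum networks, and its attractors are local and coexist with other fixed points. The two coupling strengths and the sigmoid can be varied within our assumptions, but the positive Fourier coefficients of the kernel must remain equal to one another. We have not quantified the drift caused by breaking this equality or by discretizing the domain. In Theorem 2 the rank is very large and the copy of $M$ is small, so the result identifies a limit of the theory rather than a realistic circuit.

Finally, the mechanism needs both a ring and a sphere. If $S^2$ is replaced by a circle, a polynomial loop of unit length is a single Fourier mode, and the additional parameters disappear. We leave open whether low-rank networks with $\Phi=1+\tanh$ on the ring, the torus or the two-sphere alone can have connected stable manifolds that contain more than one orbit.

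## A Manifolds as solutions of integer equations

This appendix adapts the approximation argument of Nash (1952). We give the proof because we need both integer coefficients and clean solutions.

**Lemma 3.** *Let $M\subset\mathbb R^p$ be a compact smooth submanifold without boundary. Some finite system of integer polynomial equations has a compact clean manifold $Z_0$ of real solutions whose first $p$ coordinates map it diffeomorphically onto an arbitrarily $C^1$-small perturbation of $M$.*

*Proof.* Let $U$ be a small closed tubular neighbourhood of $M$, with nearest-point projection $\pi$. Put $b(y)=y-\pi(y)$, and let $E(y)$ be the orthogonal projector onto the normal space at $\pi(y)$. Approximate $b$ and $E$ in $C^1(U)$ by polynomial maps $\tilde b$ and $\tilde E$ with rational coefficients, taking $\tilde E$ symmetric.

The eigenvalues of $\tilde E(y)$ are close to $0$ or $1$. The spectral projector $P(y)$ for those close to $1$ is smooth in $y$ and $C^1$-close to $E$. In particular, $E$ is injective on the range of $P$, so $P\tilde b$ and $EP\tilde b$ have the same zero set $M'\subset U$.

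The map $EP\tilde b$ is $C^1$-close to $b$. On each normal disc it takes values in the normal space and is $C^1$-close to the identity. It therefore has exactly one zero there, and this zero is interior and non-degenerate. By the implicit function theorem, $M'$ is a smooth, $C^1$-small normal graph over $M$. Along $M'$ we have $d(EP\tilde b)=E\,d(P\tilde b)$, so the kernel of $d(P\tilde b)$ is exactly the tangent space to $M'$.

Now take as unknowns $y$ and the entries of a symmetric matrix $T$, and impose

$$T^2=T,\qquad T\tilde E(y)=\tilde E(y)T,\qquad T\tilde b(y)=0.$$

Clearing denominators gives integer coefficients. The compact manifold $Z_0=\{(y,P(y)):y\in M'\}$ consists of solutions.

Let $(\delta y,\delta T)$ solve the linearized system at a point of $Z_0$, and put $\Delta=\delta T-dP(\delta y)$. Since $P(y)$ satisfies the first two equations for every $y\in U$,

$$P\Delta+\Delta P=\Delta,\qquad \Delta\tilde E=\tilde E\Delta.$$

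The second identity implies that $\Delta$ commutes with the spectral projector $P$. The first then gives $(2P-I)\Delta=0$, so $\Delta=0$. The linearization of the third equation is now $d(P\tilde b)(\delta y)=0$. Hence $\delta y$ is tangent to $M'$, and $(\delta y,\delta T)$ is tangent to $Z_0$. ∎
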